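# Dominating equal weighting without bias in presence of stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Workers with different data distributions return minibatch gradients, and stragglers make the batch sizes random and i.i.d. Weighting the workers equally is the safe choice, since its variance does not depend on how much the workers disagree. We ask whether an unbiased estimator can beat it at *every* level of disagreement. We construct an estimator with no tuning parameters that is exactly unbiased for all data and straggler distributions. Under a fourth-moment condition, which holds when there are many workers or the noise is high-dimensional, its variance is strictly smaller than that of equal weighting for all values of the worker gradients. In rounds where at least three workers finish two samples, it also attains a fraction $1-o(1)$ of the variance reduction of an oracle that knows the noise level and the disagreement. No estimator can guarantee more than the whole of that reduction. For $n$ Gaussian workers in dimension $d$ we find the exact threshold: an unbiased estimator dominates equal weighting if and only if $(n-1)d\ge3$.

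## I. Introduction

In each iteration of decentralized stochastic gradient descent (SGD), workers evaluate gradients on their own data and then combine the results. When computation stops at a deadline, slow workers contribute fewer samples than fast ones.

Adikari and Draper [1] study this setting with non-identical data distributions and i.i.d. batch sizes. They show that weighting workers equally and weighting them by batch size are both unbiased. Equal weighting suffers from the noise of the slowest workers, while proportional weighting suffers when the true worker gradients differ. Their condition for choosing between the two involves a ratio of heterogeneity to noise, which they regard as unmeasurable. They also conclude that there is no minimum variance unbiased estimator (MVUE).

The absence of a best estimator leaves a different question open. *Can either weighting be replaced by an unbiased estimator that is better whatever the worker gradients are?* For equal weighting one expects not, because for Gaussian samples and any fixed batch sizes it is the MVUE, by the Lehmann–Scheffé theorem. We show that the randomness of the batch sizes changes the answer.

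The paper is organized as follows. Sec. II reviews related work and Sec. III sets up the model. Sec. IV constructs an exactly unbiased estimator that dominates equal weighting over a nonparametric class of distributions and nearly matches an oracle. Sec. V determines exactly when domination is possible in the Gaussian model. It also shows that, with a common covariance, no unbiased estimator dominates proportional weighting.

## II. Related work

The two weightings are the aggregation rules of Malenia SGD and Rennala SGD [2]. For workers with persistent speeds, Tyurin [3] proves that similarity of the local objectives does not improve on the time complexity of Malenia SGD at high accuracy, up to logarithmic factors. Our gains use the exchangeability of the batch sizes assumed in [1], which persistent speeds lack.

Our oracle uses the classical inverse-variance weights for random effects [4]. Cummings et al. [5] estimate such weights by sample splitting. For many users drawn from a population, they come within a constant factor of the oracle variance. Such a guarantee does not imply domination. As heterogeneity grows, the oracle's advantage over equal weighting tends to zero, so the error must be small compared with that *advantage*. Theorem 1 gives a bound of this kind.

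The closest work is Brown's ancillarity paradox [6]: a conditionally admissible regression estimator becomes inadmissible after averaging over a random design. Spiess [7] obtains an unbiased improvement of this type for Gaussian controls and Gaussian errors. Brown and Cohen [8] give unbiased improvements for normal samples with a common mean. The positive half of our Theorem 2 carries the mechanism of [6], [7] over to random batch sizes. We go beyond these works by obtaining distribution-free unbiasedness, domination under unknown and possibly skewed noise, asymptotically the largest possible uniform gain, and a matching converse for unbiased estimators.

The construction borrows from within-cluster resampling [9] and cross-fitting [10]. Sec. V uses Stein's identity [11], a shrinkage direction due to Berger [12], and the recurrence principle of Brown [13].

## III. System model

As in the analysis of [1], we assume perfect consensus and fix the parameter vector $w\in\mathbb R^d$. There are $n\ge2$ workers.

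### A. Worker data distributions

The objective is $F(w)=\sum_i\gamma_i\mathbb E_{X\sim Q_i}f(w,X)$. We absorb the priors $\gamma_i$ into the samples. Thus worker $i$ draws i.i.d. copies $x_{i,1},x_{i,2},\dots$ of $n\gamma_i\nabla_wf(w,X)$, with $X\sim Q_i$, independently of the other workers. These have mean $\theta_i$ and covariance $\Sigma_i$. The target is $\bar\theta=\frac1n\sum_i\theta_i=\nabla F(w)$. We write $\mathbb V$ for the trace of the covariance.

For vectors $y_i,z_i\in\mathbb R^d$ and a set $I$ of at least two workers, let
$$[y,z]_I=\frac1{|I|-1}\sum_{i\in I}\langle y_i-\bar y_I,\;z_i-\bar z_I\rangle,$$
where bars denote averages over $I$. We omit the subscript when $I$ contains all workers. The noise level and the heterogeneity are
$$\sigma^2=\frac1n\sum_i\operatorname{tr}\Sigma_i>0,\qquad T=[\theta,\theta].$$
The smallest valid value of the constant $D$ of [1] at $w$ is $(n-1)T/n^2$.

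### B. Variable computations

Worker $i$ completes $b_i\ge1$ samples, with average $\bar x_i$. The $b_i$ are independent of the samples and i.i.d. with a finitely supported law $q$. Write $\mathbf b=(b_1,\dots,b_n)$ and $b=\sum_i b_i$. The estimators of [1] are
$$\bar g_{\rm e}=\frac1n\sum_i\bar x_i,\qquad \bar g_{\rm p}=\sum_i\frac{b_i}{b}\,\bar x_i .$$

An estimator may use $\mathbf b$, the completed samples and independent randomness. We call it *unbiased* if its mean is $\bar\theta$ for every $q$ and all sample distributions. Both estimators above are unbiased in this sense.

Let $\mathcal B$ be the multiset of batch sizes. Table I lists the remaining notation.

**Table I. System parameters.**

| Parameter | Definition | Parameter | Definition |
|---|---|---|---|
| $\ell$ | $\min_i b_i$ | $m$ | number of workers with $b_i\ge2$ |
| $v_i$ | $\ell/b_i$ | $h^2$ | $n^{-2}\sum_i(v_i-\bar v)^2$ |
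| $\nu$ | $\sigma^2/\ell$ | $\lambda_*$ | $\nu/(\nu+T)$ |
| $Y_i$ | average of $x_{i,1},\dots,x_{i,\ell}$ | $\xi_i$ | $Y_i-\theta_i$ |

We use two facts throughout.

1) Given $\mathcal B$, the batch sizes are assigned to workers by a uniform permutation that is independent of $Y=(Y_i)$. Moreover,
$$\mathbb E[\bar x_i\mid Y,\mathbf b]=\theta_i+v_i\xi_i. \tag{1}$$

2) Let $\pi$ be a uniform permutation of $I$, and let $\alpha,\beta\in\mathbb R^I$ with $\sum_i\alpha_i=0$. Then
$$\mathbb E\sum_{i\in I}\alpha_{\pi(i)}y_i=0,\qquad 
\mathbb E\Big\langle\sum_{i\in I}\alpha_{\pi(i)}y_i,\sum_{i\in I}\beta_{\pi(i)}z_i\Big\rangle=\langle\alpha,\beta\rangle\,[y,z]_I. \tag{2}$$
Indeed, with $k=|I|$, the expectation of $\alpha_{\pi(i)}\beta_{\pi(j)}$ is $\langle\alpha,\beta\rangle/k$ if $i=j$ and $-\langle\alpha,\beta\rangle/(k(k-1))$ otherwise.

## IV. Improved gradient estimators

Sec. IV-A describes an oracle weighting and an adaptive weighting that imitates it. Sec. IV-B analyzes the adaptive weighting.

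### A. Two gradient weighting methods

#### 1) Oracle weighting

Consider weights $a_i$ that depend only on $(b_i,\mathcal B)$ and sum to one. By (2), $\sum_i a_i\bar x_i$ has mean $\bar\theta$ given $\mathcal B$, and its conditional variance is
$$V(a)=T\sum_i\Big(a_i-\frac1n\Big)^2+\sigma^2\sum_i\frac{a_i^2}{b_i}. \tag{3}$$
The minimizing weights are proportional to $1/(T+\nu v_i)$.

For $\lambda\in[0,1]$ define
$$c_i(\lambda)=\frac1{1-\lambda+\lambda v_i},\qquad a_i(\lambda)=\frac{c_i(\lambda)}{\sum_jc_j(\lambda)},\qquad u_i(\lambda)=a_i(\lambda)-\frac1n .$$
Then $\lambda=0$ gives equal weighting, $\lambda=1$ gives proportional weighting, and $\lambda=\lambda_*$ gives the minimizer. We call $\bar g_*=\sum_i a_i(\lambda_*)\bar x_i$ the *oracle*, and we put
$$V_{\rm e}=V(a(0)),\qquad V_*=V(a(\lambda_*)),\qquad G=V_{\rm e}-V_* .$$

#### 2) Adaptive weighting

Substituting an estimate of $\lambda_*$ into $\bar g_*$ generally creates bias, because the weights become correlated with the noise. We avoid this by adding to $\bar g_{\rm e}$ a correction built from windows of exactly $\ell$ samples. Such a window carries no information about the speed of its worker.

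If $m\le2$, set $\bar g_{\rm a}=\bar g_{\rm e}$. Otherwise proceed as follows.

**Step 1.** Among the workers with $b_i\ge2$, choose uniformly at random three disjoint sets $J_1,J_2,J_3$, each of size $\lfloor m/3\rfloor$. Estimate $\nu$ from each set by
$$s_r=\frac1{\ell|J_r|}\sum_{k\in J_r}\frac1{b_k-1}\sum_{j=1}^{b_k}\|x_{k,j}-\bar x_k\|^2 .$$

**Step 2.** Any two workers avoid at least one of the three sets. Let $r(i,j)$ be the least $r$ with $i,j\notin J_r$, and define
$$u_i^r(\lambda)=\frac1n\sum_{j:\,r(i,j)=r}\big(a_i(\lambda)-a_j(\lambda)\big).$$
The vector $u^r$ vanishes on $J_r$ and its entries sum to zero. Also $u^1+u^2+u^3=u$.

**Step 3.** For $\omega\in[0,1)$, let $Y_i(\omega)$ be the average of $\ell$ cyclically consecutive samples in the batch of worker $i$, starting at index $\lfloor\omega b_i\rfloor+1$. Then $Y_i(0)=Y_i$ and $\int_0^1Y_i(\omega)\,d\omega=\bar x_i$. Put
$$\hat\lambda_r(\omega)=\min\Big\{1,\frac{s_r}{[Y(\omega),Y(\omega)]}\Big\},$$
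with value $1$ if the denominator vanishes.

**Step 4.** Output
$$\bar g_{\rm a}=\bar g_{\rm e}+\sum_{r=1}^3\int_0^1\sum_iu_i^r\big(\hat\lambda_r(\omega)\big)\,Y_i(\omega)\,d\omega. \tag{4}$$

The integrand is a step function with at most $b$ pieces. The estimator uses no knowledge of $T$, $\sigma^2$ or $q$.

### B. Variance analysis

The bound involves two quantities. The first is any number $\kappa$ satisfying
$$\max_i\|\Sigma_i\|_{\rm op}\le\kappa\sigma^2,\qquad 
\frac1n\sum_i\mathbb E\big(\|x_{i,1}-\theta_i\|^2-\sigma^2\big)^2\le\kappa\sigma^4. \tag{5}$$
For common isotropic Gaussian noise one may take $\kappa=2/d$. For uniform priors and gradients bounded by $L$, as in [1], one may take $\kappa=4L^2/\sigma^2$. The noise may be skewed and may differ across workers.

The second quantity is the least $\Lambda\ge1$ such that, for all $i,j$ and $\lambda\in[0,1]$,
$$|a_i'(\lambda)-a_j'(\lambda)|\le\Lambda|v_i-v_j|/n .$$
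It depends only on $\mathcal B$.

**Theorem 1.** *The estimator $\bar g_{\rm a}$ is unbiased, and in fact $\mathbb E[\bar g_{\rm a}\mid\mathcal B]=\bar\theta$. There is an absolute constant $C$ such that, if (5) holds and $m\ge3$, then for all $\theta_1,\dots,\theta_n$,*
$$\mathbb V(\bar g_{\rm a}\mid\mathcal B)\le V_*+C\Lambda^2\sqrt\varepsilon\,(1+\varepsilon)\,(V_{\rm e}-V_*),\qquad \varepsilon=\frac\kappa m. \tag{6}$$

We first record three properties of the weights.

1) *Size of $\Lambda$.* Let $K=\max_ib_i/\ell$, so that $1\le c_i\le K$. We have $a_i-a_j=(v_j-v_i)\lambda c_ic_j/\sum_kc_k$ and $\lambda c_i'=c_i^2-c_i$. Therefore
$$\frac{d}{d\lambda}\frac{\lambda c_ic_j}{\sum_kc_k}=\frac{c_ic_j}{\sum_kc_k}\Big(c_i+c_j-\sum_ka_kc_k\Big),$$
which gives $\Lambda\le2K^3$.

   Suppose there are only two batch sizes and a fraction $\varphi$ of workers have the larger one. For $v_i\ne v_j$ the differentiated expression equals $\lambda/(n(1-\lambda+\lambda v^\circ))$, where $v^\circ=\varphi+(1-\varphi)/K$. Hence $\Lambda\le\varphi^{-2}$, however large $K$ is.

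2) *Lipschitz bound.* By Cauchy–Schwarz and $\sum_{i,j}(v_i-v_j)^2=2n^3h^2$,
$$\|u^r(\lambda)-u^r(\lambda')\|\le\sqrt2\,\Lambda h\,|\lambda-\lambda'|. \tag{7}$$
The same holds for $u$. Since $u(0)=0$, we get $\|u(\lambda)\|\le\sqrt2\,\Lambda h\lambda$.

3) *Size of the oracle gain.* If $\sum_iz_i=0$, then (3) gives
$$V\big(\tfrac1n+z\big)-V_{\rm e}=\frac{2\nu}n\sum_iz_iv_i+\sum_iz_i^2(T+\nu v_i).$$
At $z_i=-\lambda_*(v_i-\bar v)/n$ this is at most $-\nu\lambda_*h^2$. At the minimizer the linear term is $-2$ times the quadratic term, so $G=\sum_iu_i(\lambda_*)^2(T+\nu v_i)$. Thus
$$\nu\lambda_*h^2\le G\le2\Lambda^2\nu\lambda_*h^2. \tag{8}$$

#### 1) Proof of unbiasedness

The case $m\le2$ is immediate, so let $m\ge3$. Give each worker a *label* consisting of its batch size and the index of the set $J_r$ containing it, if there is one. For the rest of the proof of Theorem 1 we condition on the multiset of labels, which determines $\mathcal B$. The labels are then assigned by a uniform permutation, independently of the sample sequences. The functions $a_i$ and $u_i^r$ depend on $i$ only through its label.

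Fix $r$ and $\omega$. Rotating each batch cyclically preserves the joint law of labels and samples, and leaves every $\bar x_i$ and $s_r$ unchanged. A suitable rotation turns $Y(\omega)$ into $Y$. We may therefore take $\omega=0$ in any expectation that involves a single $\omega$.

Write $J=J_r$, $s=s_r$, $S=[Y,Y]$ and $\hat\lambda=\min\{1,s/S\}$. Let $I$ be the complement of $J$, so that $|I|-1\ge n/3$. Let $\mathcal H$ be the $\sigma$-field generated by $Y$, the set $J$, and the labels and samples of the workers in $J$.

Then $\hat\lambda$ is $\mathcal H$-measurable. Given $\mathcal H$, the remaining labels are still uniformly arranged on $I$. Since $u^r$ is supported on $I$ and sums to zero, (2) gives
$$\mathbb E\Big[\sum_iu_i^r(\hat\lambda)Y_i\;\Big|\;\mathcal H\Big]=0 .$$
The weights are bounded, so we may integrate over $\omega$. Hence the correction in (4) has mean zero. ∎

#### 2) Proof of the variance bound

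Rescale the samples so that $\nu=1$, and write $\lambda=\lambda_*=1/(1+T)$. Put $\eta=\sqrt\varepsilon(1+\varepsilon)$, which is at least each of $\varepsilon^{1/2}$, $\varepsilon$ and $\varepsilon^{3/2}$. The symbol $\lesssim$ hides absolute constants, and $\|\cdot\|_2$ is the $L^2$ norm.

*Reduction.* By (4),
$$\bar g_{\rm a}=\bar g_*+\sum_r\int_0^1R_r(\omega)\,d\omega,\qquad 
R_r(\omega)=\sum_i\big(u_i^r(\hat\lambda_r(\omega))-u_i^r(\lambda)\big)Y_i(\omega).$$
Expand the square and apply Jensen's inequality to the remainder. By (8), it suffices to prove, for $R=R_r(0)$, that
$$\mathbb E\|R\|^2\lesssim\Lambda^2h^2\lambda\eta,\qquad 
\big|\mathbb E\langle\bar g_*-\bar\theta,R\rangle\big|\lesssim\Lambda^2h^2\lambda\eta. \tag{9}$$

*Moments.* Define
$$T_I=[\theta,\theta]_I,\qquad A_I=[\theta,\xi]_I,\qquad B_I=[\xi,\xi]_I-1,$$
and let $A,B$ be the same quantities over all workers. Put $Z=S-(1+T)=2A+B$. Since $|I|-1\ge n/3$, we have $T_I\le3T$ and $[Y,Y]_I\le3S$. We claim that
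$$\|s-1\|_2+\|B_I\|_2+\|B\|_2\lesssim\sqrt\varepsilon,\qquad 
\|Z\|_2\lesssim\sqrt{\varepsilon/\lambda},\qquad 
\|sA_I\|_2\lesssim(1+\sqrt\varepsilon)\sqrt{\varepsilon/\lambda}. \tag{10}$$

Let $e_{ij}=(x_{i,j}-\theta_i)/\sigma$. Both $e_{ij}$ and $\xi_i$ have covariance $M_i=\Sigma_i/\sigma^2$. Here $\|M_i\|_{\rm op}\le\kappa$, and the traces $\operatorname{tr}M_i$ average to one.

Let $P_i$ denote either $\|\xi_i\|^2-1$ or, for a given $b_i\ge2$, the sample variance of the $e_{ij}$ minus one. In both cases $P_i$ is an average of terms $\|e_{ij}\|^2-1$ plus a multiple of $\sum_{j\ne k}\langle e_{ij},e_{ik}\rangle$. The multiple is $1/\ell$ in the first case and $-1/(b_i(b_i-1))$ in the second. The two parts are orthogonal, so for any label,
$$\mathbb EP_i=\operatorname{tr}M_i-1,\qquad \mathbb EP_i^2\le\mathbb E(\|e_{i1}\|^2-1)^2+2\operatorname{tr}M_i^2 .$$
These means sum to zero over $i$, and these upper bounds average to at most $3\kappa$. It follows that the average of the $P_i$ over a uniformly random set of $k$ workers has second moment at most $3\kappa/k$. The cross terms are nonpositive because the set is sampled without replacement.

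Both $J$ and $I$ are uniformly random sets, and $|J|\ge m/5$. This proves the bound on $s-1$. With $k=|I|$,
$$B_I=\frac1k\sum_{i\in I}(\|\xi_i\|^2-1)-\frac1{k(k-1)}\sum_{i\ne j\in I}\langle\xi_i,\xi_j\rangle .$$
Since $\operatorname{tr}(M_iM_j)\le\kappa\operatorname{tr}M_i$, the last term has second moment at most $2\kappa/(k(k-1))$. This proves the bound on $B_I$, and $B$ is treated identically.

Given the labels, $A_I$ has mean zero and variance at most $\kappa T_I/(|I|-1)\lesssim\varepsilon T$. It is also independent of $s$, which uses only the workers in $J$. The same variance bound holds for $A$. This proves (10).

*Underestimating the heterogeneity.* Let $\mathcal E=\{S<(1+T)/16\}$. We claim that
$$\mathbb P(\mathcal E)\lesssim\varepsilon\lambda^2. \tag{11}$$
If $T\le15$, this is Chebyshev's inequality for $Z$. If $T>15$, apply the triangle inequality to the seminorm $[y,y]^{1/2}$. On $\mathcal E$ it gives
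$$\sqrt{1+B}\ge\sqrt T-\sqrt S\ge\frac{\sqrt{15}-1}{4}\sqrt{1+T}\ge\sqrt{\frac{1+T}2}.$$
Hence $B\ge(1+T)/4$ on $\mathcal E$, and (11) is Chebyshev's inequality for $B$.

*The quadratic term.* Let $\zeta=s-\lambda S=s-1-\lambda Z$. By (10), $\|\zeta\|_2\lesssim\sqrt\varepsilon$. Off $\mathcal E$ we have $|\hat\lambda-\lambda|\le|\zeta|/S$ and $1/S\le16\lambda$. On $\mathcal E$ we have $|\hat\lambda-\lambda|\le1$ and $S\le1/\lambda$. Together with (11), this gives
$$\mathbb E(\hat\lambda-\lambda)^2\lesssim\varepsilon\lambda^2,\qquad 
\mathbb E\big[(\hat\lambda-\lambda)^2S\big]\lesssim\varepsilon\lambda. \tag{12}$$
Applying (2) given $\mathcal H$, followed by (7) and (12), we obtain
$$\mathbb E\|R\|^2=\mathbb E\Big[\|u^r(\hat\lambda)-u^r(\lambda)\|^2\,[Y,Y]_I\Big]\lesssim\Lambda^2h^2\lambda\varepsilon .$$
This is the first bound in (9).

*The cross term.* Condition on $\mathcal H$ and all the labels. This determines $R$, and (1) remains valid for $i\in I$. The product $a_i(\lambda)(T+v_i)$ is a constant independent of $i$. So the conditional mean of $\bar g_*-\bar\theta$ is
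$$\sum_{i\in I}a_i(\lambda)(\theta_i-T\xi_i)$$
plus an $\mathcal H$-measurable vector. The latter contributes nothing, because $\mathbb E[R\mid\mathcal H]=0$. Now (2) yields
$$\mathbb E\langle\bar g_*-\bar\theta,R\rangle=\mathbb E\big[\psi(\hat\lambda)\,[Y,\theta-T\xi]_I\big],\qquad 
\psi(x)=\langle u^r(x)-u^r(\lambda),u(\lambda)\rangle .$$
The function $\psi$ is deterministic and vanishes at $\lambda$. By (7), its Lipschitz constant is at most $2\Lambda^2h^2\lambda$. Furthermore,
$$[Y,\theta-T\xi]_I=(T_I-T-TB_I)+(1-T)A_I .$$

The first bracket has $L^2$ norm $\lesssim(1+\sqrt\varepsilon)/\lambda$. By (12) and Cauchy–Schwarz, its contribution is $\lesssim\Lambda^2h^2\lambda\eta$.

For the remaining term let $\lambda^\circ=\min\{1,\lambda s\}$. Given the labels, $A_I$ is centered and independent of $s$, so $\mathbb E[\psi(\lambda^\circ)A_I]=0$. Since $|1-T|\le1/\lambda$, this term contributes at most
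$$2\Lambda^2h^2\,\mathbb E\big[|\hat\lambda-\lambda^\circ|\,|A_I|\big]$$
in absolute value. We split this expectation according to $\mathcal E$.

- Off $\mathcal E$, we have $|\hat\lambda-\lambda^\circ|\le s|1/S-\lambda|\le16\lambda^2s|Z|$. This part is at most $16\lambda^2\|Z\|_2\|sA_I\|_2\lesssim\lambda\eta$.
- On $\mathcal E$, use $|\hat\lambda-\lambda^\circ|\le1$ and $2|A_I|\le T_I+1+B_I$. This part is $\lesssim\mathbb P(\mathcal E)/\lambda+\|B_I\|_2\,\mathbb P(\mathcal E)^{1/2}\lesssim\lambda\varepsilon$.

This proves (9). Averaging over the label multisets compatible with $\mathcal B$ gives (6). ∎

#### 3) Variance comparison

We now remove the conditioning on $\mathcal B$.

**Corollary 1.** *Suppose $q$ is not a point mass. There are constants $c_q,C_q>0$, depending only on $q$, with the following property. If $n\ge4$ and (5) holds with $\kappa\le c_qn$, then for all $\theta_1,\dots,\theta_n$,*
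$$\mathbb V(\bar g_{\rm a})<\mathbb V(\bar g_{\rm e})
\qquad\text{and}\qquad
\frac{\mathbb V(\bar g_{\rm e})-\mathbb V(\bar g_{\rm a})}{\mathbb V(\bar g_{\rm e})-\mathbb V(\bar g_*)}\ge1-C_q\Big(\sqrt{\kappa/n}+\mathbb P(m\le2)\Big).$$

*Proof.* In this proof hidden constants depend on $q$. Put $\Gamma=\sigma^4/(n(\sigma^2+T))$. Since $\ell$ and $\Lambda$ are bounded, (8) gives $G\asymp nh^2\Gamma$, and $nh^2\le1$.

The quantity $\mathbb E[nh^2;\,m\ge3]$ is positive for each $n\ge4$. By the law of large numbers it has a positive limit as $n\to\infty$. Hence $\mathbb E[G;\,m\ge3]\gtrsim\Gamma$.

The count $m$ is binomial with a positive success probability, so $\mathbb E[m^{-a};\,m\ge3]\lesssim n^{-a}$ for $a=1/2$ and $a=3/2$. For $\kappa\le n$, averaging (6) therefore gives
$$\mathbb V(\bar g_{\rm e})-\mathbb V(\bar g_{\rm a})\ge\mathbb E[G;\,m\ge3]-O\big(\sqrt{\kappa/n}\big)\,\Gamma .$$
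This is positive when $\kappa/n$ is small. The second claim follows because $\mathbb V(\bar g_{\rm e})-\mathbb V(\bar g_*)=\mathbb EG$ and $\mathbb E[G;\,m\le2]\lesssim\mathbb P(m\le2)\,\Gamma$. ∎

The probability $\mathbb P(m\le2)$ is exponentially small in $n$, and it is zero if every worker finishes two samples. For isotropic Gaussian noise, $\sqrt{\kappa/n}=\sqrt{2/(nd)}$. The domination thus holds for a cluster of fixed size in high dimension as well as for large clusters. Because $\bar g_{\rm a}$ is unbiased at each $w$, it can be used directly in the SGD convergence argument of [1].

For scale, take the most likely round in the experiment of [1], where eight workers finish 60 samples and two finish one. Here $\Lambda\le25/16$. Table II is computed from (3). The variance of $\bar g_{\rm a}$ is at most the oracle value plus an error that vanishes as $\kappa\to0$, uniformly in $T$.

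**Table II. Conditional variance relative to equal weighting.**

| $T/\sigma^2$ | 0 | 1 | 10 |
|---|---|---|---|
| Proportional | 0.097 | 1.22 | 11.3 |
| Oracle | 0.097 | 0.60 | 0.93 |

## V. Limits of improvement

Corollary 1 needs enough workers or enough dimensions. To find the exact requirement we turn to the Gaussian model, which [1] uses for its optimality question. Let $x_{i,j}\sim\mathcal N(\theta_i,\Sigma_i)$, with known positive definite $\Sigma_i$ and unknown $\theta=(\theta_i)\in\mathbb R^{nd}$. Fix a law $q$ that is not a point mass, and put $p=(n-1)d$.

**Theorem 2.**

*(i) If $p\ge3$, there is an unbiased estimator, not depending on $q$, whose variance is strictly below $\mathbb V(\bar g_{\rm e})$ for every $\theta$.*

*(ii) If $p\le2$, an unbiased estimator whose variance is at most $\mathbb V(\bar g_{\rm e})$ for every $\theta$ equals $\bar g_{\rm e}$ almost surely.*

### A. Proof for $p\ge3$

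Condition on $\mathcal B$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{nd}$ onto the $p$-dimensional space $H=\{y:\sum_iy_i=0\}$. Then $\Pi Y$ is Gaussian on $H$ with a known invertible covariance $\Omega$. Define
$$z=\Omega^{-1}\Pi Y,\qquad \phi=-\frac{(p-2)\,z}{1+\|z\|^2}\in H,\qquad 
\hat g=\bar g_{\rm e}+\frac1n\sum_i(v_i-\bar v)\,\phi_i .$$
The vector $\phi$ is a bounded function of $Y$. By (2), $\hat g$ is unbiased whatever the sample distributions are.

In the Gaussian model, (1) and (2) give
$$\mathbb V(\hat g\mid\mathcal B)-V_{\rm e}=\frac{h^2}{n-1}\,\mathbb E\big[2\langle\Pi\xi,\phi\rangle+\|\phi\|^2\big].$$
Stein's identity gives $\mathbb E\langle\Pi\xi,\phi\rangle=\mathbb E\operatorname{div}_z\phi$. Direct calculation shows that
$$\operatorname{div}_z\phi\le-\frac{(p-2)^2}{1+\|z\|^2},\qquad \|\phi\|^2\le\frac{(p-2)^2}{1+\|z\|^2}.$$
So the variance difference is negative when $h>0$ and zero when $h=0$. Since $\mathbb P(h>0)>0$, part (i) follows. ∎

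### B. Proof for $p\le2$

Let $\hat g$ be as in (ii). Put $U=\hat g-\bar g_{\rm e}$ and $N(\theta)=\mathbb E_\theta\|U\|^2$, so that $N\le4\mathbb V(\bar g_{\rm e})$.

For laws $q'$ on the support of $q$, the mean of $U$ is a homogeneous polynomial in the probabilities $q'(k)$. It vanishes identically, by unbiasedness. Its monomials correspond to the multisets $\mathcal B$, so
$$\mathbb E_\theta[U\mid\mathcal B]=0. \tag{13}$$

Define a vector field $\Phi$ on $\mathbb R^{nd}$ by
$$\Phi_i(\theta)=\frac1n\,\Sigma_i\,\mathbb E_\theta[U/b_i].$$
Given $\mathbf b$, the model is an exponential family in which the score for $\theta_i$ is $b_i\Sigma_i^{-1}(\bar x_i-\theta_i)$. Hence $\Phi$ is smooth, and differentiating under the integral gives $\operatorname{div}\Phi=\mathbb E_\theta\langle\bar g_{\rm e}-\bar\theta,U\rangle$. The variance assumption and Jensen's inequality then give
$$2\operatorname{div}\Phi+N\le0,\qquad \|\Phi\|^2\le\beta N, \tag{14}$$
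for a constant $\beta$.

The sum $\sum_i1/b_i$ is a function of $\mathcal B$, so (13) implies $\sum_i\Sigma_i^{-1}\Phi_i=0$. Thus $\Phi$ takes values in a fixed subspace $H'$ of dimension $p$. On $H'$, its divergence equals the divergence of its restriction to $H'$.

Let $\chi$ be a compactly supported Lipschitz function on $H'$. Multiply (14) by $\chi^2$ and integrate by parts over $H'$:
$$\int\chi^2N\le4\int\chi\,\langle\nabla\chi,\Phi\rangle\le4\sqrt\beta\,\Big(\int\chi^2N\Big)^{1/2}\Big(\int\|\nabla\chi\|^2\Big)^{1/2}.$$
Therefore $\int\chi^2N\le16\beta\int\|\nabla\chi\|^2$.

Take $\chi=1$ on the unit ball and $\chi=0$ outside radius $\rho$. Interpolate linearly in the radius if $p=1$, and linearly in its logarithm if $p=2$. In both cases $\int\|\nabla\chi\|^2\to0$ as $\rho\to\infty$. Hence $N(\theta)=0$ for some $\theta$. The Gaussian laws for different $\theta$ are mutually absolutely continuous, so $U=0$ almost surely for every $\theta$. ∎

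Unbiasedness served only to reduce the dimension from $nd$ to $(n-1)d$. In the toy problem of [1], where $n=2$ and $d=1$, we may take $H'=\mathbb R^2$. There, even biased estimators cannot dominate equal weighting in mean squared error. That example is exceptional: part (ii) applies only to $(n,d)=(2,1)$, $(2,2)$ and $(3,1)$.

### C. Proportional weighting and the oracle

The last result shows that Theorem 1 cannot be strengthened in two natural directions. Both arguments are standard.

**Proposition 1.** *Let $\Sigma_i=\sigma^2I_d/d$ for all $i$.*

*(i) An unbiased estimator whose variance is at most $\mathbb V(\bar g_{\rm p})$ at some point with $T=0$ equals $\bar g_{\rm p}$ almost surely.*

*(ii) If an estimator $\hat g$, biased or not, satisfies $\mathbb E\|\hat g-\bar\theta\|^2\le\mathbb V(\bar g_{\rm e})-c\,\mathbb EG$ for all $\theta$, then $c\le1$.*

*Proof.* (i) Consider the submodel $\theta_1=\dots=\theta_n$ and condition on $\mathcal B$. The grand mean $\bar g_{\rm p}$ is complete and sufficient. An unbiased $\hat g$ is conditionally unbiased, by the argument for (13). Hence $\mathbb E[\hat g\mid\mathcal B,\bar g_{\rm p}]=\bar g_{\rm p}$, and
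$$\mathbb V(\hat g)=\mathbb V(\bar g_{\rm p})+\mathbb E\|\hat g-\bar g_{\rm p}\|^2 .$$

(ii) We may assume $c>0$. Use the prior $\theta_i=\mu+z_i$, with independent $\mu\sim\mathcal N(0,\tau I_d/d)$ and $z_i\sim\mathcal N(0,I_d/d)$. Under this prior $T$ has mean $1$.

Given $\mathbf b$, the Bayes estimator has the form $\sum_ia_i\bar x_i$. Its risk is the minimum over $a\in\mathbb R^n$ of $V(a)+\tau(\sum_ia_i-1)^2$, where $V$ is evaluated at $T=1$. As $\tau\to\infty$ this tends to $V_{\rm e}-G|_{T=1}$.

By (3), $G$ is a supremum of affine functions of $T$, so it is convex in $T$. Average the assumed inequality over the prior, apply Jensen's inequality, and let $\tau\to\infty$. This gives $c\,\mathbb EG|_{T=1}\le\mathbb EG|_{T=1}$. The right side is positive by (8), so $c\le1$. ∎

Part (i) shows that no unbiased estimator dominates proportional weighting. Part (ii) shows that the limiting fraction $1$ in Corollary 1 is the best possible.

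## VI. Conclusions and future work

When stragglers are i.i.d., equal weighting can be improved at no cost in bias and for all worker gradients at once. For Gaussian noise with known covariances, this happens exactly when $(n-1)d\ge3$. For unknown noise satisfying (5) with $\kappa/n$ small, one tuning-free estimator achieves it. Apart from rounds with $m\le2$, that estimator recovers asymptotically the entire oracle gain, so the ratio $D/\sigma^2$ of [1] need not be known.

Three limitations remain. First, we have not computed the constant $C$ or run experiments, so we do not claim that the condition of Corollary 1 holds for a particular dataset. Second, the estimator (4) uses individual gradient samples and needs more communication than a single average. A low-communication version that tolerates approximate consensus would be useful. Third, we have not determined the exact threshold for domination when the noise distribution is unknown.
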